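# Verifying Fourier Sampling Sets and Computing the Minimum Distance of Cyclic Codes Are NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that it is coNP-complete to decide whether a given set of rows of the $N\times N$ Discrete Fourier Transform (DFT) matrix determines every $k$-sparse vector from noiseless samples. Thus, unless P = NP, no test runs in time polynomial in $N$. This remains true when $N$ is a product of five primes, $k\le N^{1/3}$, and at most $k\ln^4N$ rows are used. Without the bound on the number of rows, it is also coNP-complete to decide whether a partial DFT matrix has restricted isometry constant less than one. The reduction uses the Chinese Remainder Theorem to embed an arbitrary linear code in a cyclic one, and it works in every characteristic. Consequently, over every fixed finite field, the minimum distance of a cyclic code is NP-hard to compute, or to approximate within any constant factor. All of these are worst-case results.**

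***Index Terms*—Discrete Fourier transforms, Compressed sensing, Cyclic codes, Computational complexity, Number theory**

## I. Introduction

A random set of $O(k\log^4N)$ samples very likely allows the recovery of every signal with bandwidth $N$ and $k$ active frequencies [2]. In [1], Iwen accepts a quadratic dependence on $k$ in exchange for a sampling set that is guaranteed to work. One reason he gives is that checking a proposed set against all signals is computationally out of reach. The same concern motivates later deterministic constructions of Fourier sampling sets [3] and of matrices with the Restricted Isometry Property (RIP) [4].

For *arbitrary* matrices this concern has been justified. Testing the RIP is NP-hard [5], [6], and approximate and average-case versions are hard under stronger hypotheses [7]–[9]. However, those reductions are free to choose the matrix entries. In the Fourier case one may only choose rows of a fixed matrix, every column must be kept, and the kernel is invariant under cyclic shifts. This rigidity can make the problem easy. When $N$ is prime, Chebotarëv's theorem shows that any $2k$ rows determine all $k$-sparse vectors [10]. When $N$ is a prime power, the row sets whose maximal minors are all nonzero have a simple description [11].

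In this paper we show that five prime factors make the problem intractable. Deciding whether a given set of DFT rows determines all $k$-sparse vectors is coNP-complete, even for sets of at most $k\ln^4N$ rows with $k\le N^{1/3}$ (Theorem 3). Running time is measured in terms of $N$ itself, so the hardness does not come from a succinct input.

The kernel of a partial DFT matrix is a cyclic code over $\mathbb C$, and our question asks for its minimum distance. Over finite fields, the minimum distance of a general linear code is NP-hard to compute [12] and to approximate [13], [14]. Hardness is also known for algebraic geometry codes, under randomized reductions [15]. For cyclic codes there is an extensive theory of distance bounds (see, e.g., [21]), but we know of no previous NP-hardness result. We prove that over every fixed finite field, including $\mathbb F_2$, approximating the minimum distance of a cyclic code within any constant factor is NP-hard under deterministic reductions (Theorem 4).

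The construction starts from the aliasing identity used in [1]: a spectrum that is constant on a residue class has a sparse transform. By the Chinese Remainder Theorem, suitable residue classes are the axis-parallel lines of a five-dimensional grid. A function on one such line can store many independent numbers, while the size of its support hardly depends on what they are. One sample can impose a linear relation among numbers stored on three crossing lines. Three lines therefore hold an entire linear circuit at an essentially fixed cost in sparsity. We use that circuit to force the rest of the spectrum to be a word of a prescribed code.

Our results concern worst-case sampling sets and exact recovery. They do not show that a *random* sampling set is hard to certify.

Section II fixes notation and quotes the results we need. Section III describes the sampling set, and Section IV estimates its minimum distance. Section V derives the hardness theorems, and Section VI lists some questions that remain.

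## II. Preliminaries

Throughout, $F$ is either $\mathbb C$ or a fixed prime field $\mathbb F_q$, and $K$ is its algebraic closure. For $N$ not divisible by the characteristic, let $\mu_N\subset K$ be the group of $N^{\rm th}$ roots of unity. Given $x:\mu_N\to K$, let $\operatorname{wt}(x)$ be the size of its support, and put
$$f_x(t)=\sum_{a\in\mu_N}x(a)\,a^t,\qquad t\in\mathbb Z_N.$$
The inversion formula is $x(a)=N^{-1}\sum_t f_x(t)a^{-t}$. When $F=\mathbb F_q$, the function $x$ is $F$-valued exactly when $f_x(qt)=f_x(t)^q$ for all $t$.

For $T\subseteq\mathbb Z_N$ define
$$d_F(N,T)=\min\{\operatorname{wt}(x)\ :\ 0\ne x\in F^{\mu_N},\ f_x|_T=0\}.$$
As an input to an algorithm, $T$ is a string of $N$ bits.

When $F=\mathbb C$, we regard $x$ as a spectrum and $f_x(t)$ as the signal sampled at time $2\pi t/N$. The samples in $T$ *determine all $k$-sparse vectors* if no two distinct $k$-sparse spectra give the same samples. This holds exactly when $d_{\mathbb C}(N,T)>2k$. We write $\delta_k(T)$ for the least $\delta$ such that
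$$(1-\delta)\|x\|_2^2\le\frac1{|T|}\sum_{t\in T}|f_x(t)|^2\le(1+\delta)\|x\|_2^2$$
whenever $\operatorname{wt}(x)\le k$.

When $F=\mathbb F_q$, list $\mu_N$ as the powers of a generator $\omega$. Then $d_F(N,T)$ is the minimum distance of the cyclic code generated by the least common multiple of the minimal polynomials of $\omega^t$, $t\in T$. Since $q$ is fixed, this polynomial can be found deterministically in time polynomial in $N$ by factoring $X^N-1$.

For an integer matrix $H$ with $n\ge2$ columns, let $d_F(H)$ be the least weight of a nonzero $c\in F^n$ with $Hc=0$, or $\infty$ if there is none. This number depends only on the ranks of sets of columns, so it is unchanged by extending the field. We reduce from the following known results.

**Theorem 1.** *Given $H$ and an integer $1\le s\le n$:*

*(a) It is NP-hard to decide whether $d_{\mathbb C}(H)\le s$ [16], [6].*

*(b) For each prime $q$, it is NP-hard to distinguish $d_{\mathbb F_q}(H)\le s$ from $d_{\mathbb F_q}(H)\ge2s$ [14].*

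*(c) The problem in (b), with $\mathbb C$ in place of $\mathbb F_q$, is NP-hard under randomized reductions [17].*

We also use Weil's bound [18, Theorem 5.38]. If $Q\in\mathbb F_{q^m}[z]$ has positive degree prime to $q$, and $\psi$ is a nontrivial additive character of $\mathbb F_{q^m}$, then
$$\Big|\sum_z\psi(Q(z))\Big|\le(\deg Q-1)\,q^{m/2}.\tag{1}$$

## III. Construction of the Sampling Set

Fix $H$, write $d=d_F(H)$, and fix an integer $1\le\kappa\le2n$. We will choose pairwise coprime lengths $n_0,\dots,n_4$ and set $N=n_0n_1n_2n_3n_4$. The Chinese Remainder Theorem gives
$$\mu_N=\prod_{j=0}^4\mu_{n_j},\qquad \mathbb Z_N=\prod_{j=0}^4\mathbb Z_{n_j},\qquad a^t=\prod_{j=0}^4a_j^{t_j}.$$
Coordinate $0$ will index the entries of a null vector of $H$, and coordinate $4$ will repeat each entry many times. Coordinates $1,2,3$ will hold the circuit.

### A. A System of Additions

An *addition system* consists of:

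- a set of variables $Y=\{1,\dots,|Y|\}$;
- a permutation $\sigma$ of $Y$ with $\sigma^{n_0}=\mathrm{id}$;
- a list $\mathcal S\subseteq Y^3$;
- designated variables $y_\tau$, one for each $\tau\in\mathbb Z_{n_0}$.

For $\theta\in\mu_{n_0}$, a *$\theta$-solution* is a map $\xi:Y\to K$ satisfying
$$\xi(\sigma y)=\theta\,\xi(y)\quad(y\in Y),\qquad \xi(y)=\xi(y')+\xi(y'')\quad\big((y,y',y'')\in\mathcal S\big).$$

**Lemma 1.** *In polynomial time one can compute $n_0$, a positive integer $\nu\le n_0$, and an addition system with the following properties.*

*(i) If $d<\infty$, then there are $\theta\in\mu_{n_0}$, an $F$-valued $\theta$-solution $\xi$, and $g\in F^{\mu_{n_0}}$ of weight $\nu d$, such that $f_g(\tau)=\xi(y_\tau)$ for all $\tau$.*

*(ii) If $\xi$ is a nonzero $\theta$-solution for some $\theta$, and $g\in K^{\mu_{n_0}}$ satisfies $f_g(\tau)=\xi(y_\tau)$ for all $\tau$, then $\operatorname{wt}(g)\ge\nu d$.*

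*(iii) If $F=\mathbb F_q$, then $\sigma$ is the identity.*

*Proof:*

Begin with variables $c_1,\dots,c_n$ and a variable $e$ subject to $e=e+e$, so that $e=0$. Introduce each later variable as the sum of two earlier ones. By repeated doubling we can form any nonnegative integer combination of earlier variables, using a number of additions polynomial in its bit length. We equate two variables by writing $y=y'+e$. In particular, we impose $Hc=0$ by equating the positive and negative parts of each row.

Suppose $F=\mathbb F_q$. Choose a prime $m_0>q$ of size $O(\log n)$ such that
$$n_0=\frac{q^{m_0}-1}{q-1}>m_0n,$$
and put $\nu=m_0$ and $\sigma=\mathrm{id}$. Since $\gcd(n_0,q-1)=\gcd(m_0,q-1)=1$, every element of $\mu_{n_0}\setminus\{1\}$ has an orbit of size $m_0$ under $a\mapsto a^q$. Pick $n$ such orbits $O_1,\dots,O_n$. Let $g_c$ equal $c_i$ on $O_i$ and zero elsewhere. The sums $\sum_{a\in O_i}a^\tau$ lie in the prime field, so additions suffice to compute
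$$y_\tau=\sum_i\Big(\sum_{a\in O_i}a^\tau\Big)c_i=f_{g_c}(\tau).$$
A lightest null vector $c$ gives (i), with $\theta=1$. Conversely, every variable is a linear function of $c$, so a nonzero solution has $c\ne0$ and $Hc=0$. Fourier inversion gives $g=g_c$, which proves (ii).

Suppose $F=\mathbb C$. Choose a prime $n_0\ge n$ of polynomial size and put $\nu=1$. Whenever a variable $y$ is introduced, introduce a whole $\sigma$-cycle $y,\sigma y,\dots,\sigma^{n_0-1}y$. In a $\theta$-solution, these variables supply the multiples of $y$ by all powers of $\theta$. Besides $Hc=0$, we may therefore impose
$$\sum_{l=0}^{n_0-1}\theta^lc_i=0\quad(1\le i\le n),\qquad y_\tau=\sum_{i=1}^n\theta^{i\tau}c_i.$$
The system itself does not depend on $\theta$. For $\theta\ne1$, the first condition is automatic. The second says that $y_\tau=f_{g_c}(\tau)$, where $g_c(\theta^i)=c_i$ and $g_c$ vanishes elsewhere. This gives (i). A nonzero solution again has $c\neq0$, and the first condition then excludes $\theta=1$. Hence $g=g_c$, and (ii) follows. □

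### B. The Remaining Lengths

Take an integer
$$P\ge(|Y|+|\mathcal S|+n_0+n)^{400}$$
of polynomial size. We assume that $P$ exceeds a sufficiently large constant depending only on $F$. No attempt is made to optimize exponents.

- If $F=\mathbb C$, let $n_1>n_2>n_3$ be primes in $[P,2P]$. Put $w_j=n_j$ and $\ell=1$.
- If $F=\mathbb F_q$, let $n_j=(q^{m_j}-1)/(q-1)\in[P,P^{1.01}]$ for primes $m_1>m_2>m_3$. Put $w_j=q^{m_j-1}$ and $\ell=q$.

The Prime Number Theorem guarantees these choices. In both cases $n_0,\dots,n_3$ are pairwise coprime and $n_j/2\le w_j\le n_j$. Set $W=w_1+w_2+w_3$. Choose a prime
$$n_4\in\Big[\frac W{12\kappa\nu},\ \frac W{6\kappa\nu}\Big]$$
that does not divide $\ell n_0n_1n_2n_3$, and set $\rho=\nu n_4$. Then
$$P^{0.99}\le n_1,n_2,n_3,n_4\le P^{1.01},\qquad \frac W{12}\le\rho\kappa\le\frac W6.\tag{2}$$

Let $M=\lceil P^{0.03}\rceil$. To each $y\in\{0\}\cup Y$ assign the progression
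$$A(y)=\{1+\ell(yM+i)\ :\ 0\le i<M\}\subset[1,P^{0.04}].$$
The variable $y\in Y$ will be stored at the times $A(y)$, and nothing will be stored at $A(0)$. For $j=1,2,3$ put
$$U_j(y)=\bigcup_{l\ge0}\ell^{\,l}A(y)\subset\mathbb Z_{n_j},\qquad U_j=\bigcup_{y\in Y}U_j(y),$$
and put $U_4=\{0\}\subset\mathbb Z_{n_4}$. Each $U_j$ has at most $P^{0.05}$ elements. Finally, let
$$\mathcal L_j=\{v\in F^{\mu_{n_j}}\ :\ f_v\text{ is supported in }U_j\}.$$
In particular, $\mathcal L_4$ consists of the constant functions.

The next lemma says that all nonzero members of $\mathcal L_j$ have nearly the same weight. Over finite fields this is the Carlitz–Uchiyama argument [19].

**Lemma 2.** *Let $j\in\{1,2,3\}$. The sets $U_j(y)$, $0\le y\le|Y|$, are pairwise disjoint, and $\dim_F\mathcal L_j=|U_j|$. If $v\in\mathcal L_j$ is nonzero, then*
$$|\operatorname{wt}(v)-w_j|\le P^{0.55},$$
*and $f_v$ is nonzero somewhere on $A(y)$ for some $y\in Y$.*

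*Proof:*

For $F=\mathbb C$, only the weight estimate needs comment. It holds because $v(a)$ is a nonzero polynomial in $a^{-1}$ of degree at most $P^{0.04}$.

Let $F=\mathbb F_q$ and $m=m_j$. Suppose $u,u'\in\bigcup_yA(y)$ and $u\equiv q^lu'\pmod{n_j}$ with $0\le l<m$. By exchanging $u$ and $u'$ we may assume $l\le m/2$. Both sides are then less than $n_j$, so they are equal. As $q\nmid u$, we get $l=0$ and $u=u'$. These integers therefore lie in distinct orbits under multiplication by $q$, each of size $m$.

Together with the identity $f_v(qu)=f_v(u)^q$, this proves the disjointness and the last assertion. It also shows that the members of $\mathcal L_j$ are uniquely written as
$$v(a)=\operatorname{Tr}\Big(\sum_u\beta_ua^{-u}\Big),\qquad\beta_u\in\mathbb F_{q^m},$$
where $u$ runs over $\bigcup_{y\in Y}A(y)$ and Tr is the trace to $\mathbb F_q$. This gives the dimension.

If $v\ne0$, the polynomial $Q(z)=\sum_u\beta_uz^{(q-1)u}$ has degree prime to $q$ and at most $(q-1)P^{0.04}$. By Equation 1, the number of $z\in\mathbb F_{q^m}$ with $\operatorname{Tr}Q(z)\ne0$ differs from $(q-1)q^{m-1}$ by at most $(q-1)P^{0.04}q^{m/2}$. All such $z$ are nonzero, and $z\mapsto z^{1-q}$ maps $\mathbb F_{q^m}^*$ onto $\mu_{n_j}$ with fibers of size $q-1$. Hence
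$$|\operatorname{wt}(v)-w_j|\le P^{0.04}q^{m/2}\le P^{0.55}.\qquad\square$$

### C. The Samples

The first part of the sampling set is
$$B=\{t\in\mathbb Z_N\ :\ t_j\notin U_j\text{ for }j=1,2,3,4\}.$$
To describe the second part, write
$$[\tau;y,y',y'']=\{\tau\}\times A(y)\times A(y')\times A(y'')\times A(0).$$
Let $\Gamma$ be the union of the following boxes, where $\tau$ runs over $\mathbb Z_{n_0}$.

| | Box | Range | Purpose |
|---|---|---|---|
| (C1) | $[\tau;\,y,\,y,\,0]$ | $y\in Y$ | copy to coordinate 2 |
| (C2) | $[\tau;\,\sigma^\tau y,\,0,\,y]$ | $y\in Y$ | copy to coordinate 3 |
| (C3) | $[0;\,y,\,y',\,y'']$ | $(y,y',y'')\in\mathcal S$ | add |
| (C4) | $\{\tau\}\times A(y_\tau)\times A(0)\times A(0)\times\{0\}$ | | read the codeword |

Set $T=B\cup\Gamma$. Both $N$ and the time needed to list $T$ are polynomial in the size of $H$. Also,
$$|\Gamma|\le(2n_0|Y|+|\mathcal S|+n_0)M^4\le P^{0.13}.\tag{3}$$

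**Theorem 2.** *The set $T$ satisfies*
$$W+\rho\min\{d,\kappa\}-P^{0.6}\ \le\ d_F(N,T)\ \le\ W+\rho d+P^{0.6}.$$

## IV. The Minimum Distance of the Construction

For $1\le j\le4$, a *$j$-line* $\Lambda\subset\mu_N$ is obtained by fixing every coordinate other than the $j^{\rm th}$. We denote the fixed coordinates by $a_i(\Lambda)$. A *line word* is a function supported on a $j$-line whose restriction $v$ to that line is a nonzero member of $\mathcal L_j$. Its transform is
$$\varphi(t_j)\prod_{i\ne j}a_i(\Lambda)^{t_i},\qquad\text{where }\varphi=f_v.\tag{4}$$
Every line word has weight at least $n_j/3$. This follows from Lemma 2 for $j\le3$, and it is clear for $j=4$.

We first show that the samples in $B$ force a sparse spectrum to split into a few line words. Statements of this kind are familiar from the testing of product codes [20]. Here the very small dimension of $\mathcal L_j$ permits a short direct proof.

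**Lemma 3.** *Suppose that $x\in F^{\mu_N}$ has weight at most $2W$ and that $f_x|_B=0$. Then $x$ is a sum of at most $M$ line words $x_\Lambda$ on distinct lines $\Lambda$, and*
$$\operatorname{wt}(x)\ge\sum_\Lambda\operatorname{wt}(x_\Lambda)-P^{0.5}.\tag{5}$$

*Proof:*

We remove the lines one direction at a time. Put $x^{(0)}=x$. Suppose $x^{(j-1)}$ has been defined and has weight $r$. Call $b\in\mu_{n_j}$ *light* if at most $3r/n_j$ points of its support have $j^{\rm th}$ coordinate $b$.

Fewer than $n_j/3$ values fail to be light, so no nonzero member of $\mathcal L_j$ vanishes at all light values. We may therefore choose a set $I_j$ of $|U_j|$ light values such that restriction $\mathcal L_j\to F^{I_j}$ is an isomorphism. Let $\pi_j$ be the linear operator that replaces a function, on each $j$-line, by the member of $\mathcal L_j$ agreeing with it on $I_j$. Define
$$x^{(j)}=(1-\pi_j)x^{(j-1)}.$$
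The function $\pi_jx^{(j-1)}$ is nonzero on at most $3|U_j|r/n_j$ of the $j$-lines. Hence $\operatorname{wt}(x^{(j)})\le4P^{0.05}r$. By Equation 2, the four steps use $O(P^{0.22})$ lines in total, which is at most $P^{0.23}$.

We claim that $x^{(4)}=0$. Since $f_x$ vanishes on $B$, we can write $x=x_1+\dots+x_4$ over $K$, with $f_{x_j}$ supported where $t_j\in U_j$. The restriction of $x_j$ to any $j$-line has its transform supported in $U_j$. It therefore lies in the $K$-span of $\mathcal L_j$, because $\dim_F\mathcal L_j=|U_j|$. Extending $\pi_j$ linearly to $K$, we obtain $(1-\pi_j)x_j=0$. The four operators act on different coordinates and so commute. Thus $\prod_j(1-\pi_j)x=0$, as claimed.

It follows that $x=\sum_j\pi_jx^{(j-1)}$ is a sum of line words on at most $P^{0.23}$ distinct lines. Two distinct lines share at most one point, which gives Equation 5. Each line word has weight at least $P^{0.99}/3$, so Equation 5 in turn bounds the number of lines by
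$$\frac{3(2W+P^{0.5})}{P^{0.99}}\le M.\qquad\square$$

*Proof of Theorem 2:*

**Upper bound.** We may assume $d<\infty$. Take $\theta,\xi,g$ from Lemma 1(i). For $j=1,2,3$, let $\varphi_j$ equal $\xi(y)$ on $U_j(y)$ for each $y\in Y$, and zero elsewhere. When $F=\mathbb F_q$ we have $\varphi_j(qu)=\varphi_j(u)=\varphi_j(u)^q$. So in either case $\varphi_j$ is the transform of some $v_j\in\mathcal L_j$.

Let $x$ be the sum of the following functions:

- $v_1$ on the $1$-line through $(1,1,1,1,1)$;
- $-v_2$ on the $2$-line through $(1,1,1,1,1)$;
- $-v_3$ on the $3$-line through $(\theta,1,1,1,1)$;
- the constant $-g(a)/n_4$ on the $4$-line through $(a,1,1,1,1)$, for each $a\in\mu_{n_0}$.

By Equation 4,
$$f_x(t)=\varphi_1(t_1)-\varphi_2(t_2)-\theta^{t_0}\varphi_3(t_3)-f_g(t_0)\,\mathbf 1[t_4=0].$$
This vanishes on $B$. On the boxes (C1)–(C4) it equals, respectively,
$$\xi(y)-\xi(y),\quad \xi(\sigma^\tau y)-\theta^\tau\xi(y),\quad \xi(y)-\xi(y')-\xi(y''),\quad \xi(y_\tau)-f_g(\tau),$$
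all of which are zero.

The first three lines meet a $4$-line in at most three points, and $g\neq0$, so $x\ne0$. Finally, Lemma 2 gives $\operatorname{wt}(x)\le W+3P^{0.55}+n_4\nu d$. This proves the upper bound.

**Lower bound.** Let $x\in F^{\mu_N}$ be nonzero with $f_x|_T=0$. Since $\rho\kappa\le W/6$, we may assume $\operatorname{wt}(x)\le7W/6$. Decompose $x$ by Lemma 3. From now on "line" means a line of this decomposition, and $\varphi_\Lambda$ is the function attached to $\Lambda$ in Equation 4.

We first turn the boxes into equations. For $1\le j\le4$, choose a set $S_j\subset\mu_{n_j}$ of exactly $M$ elements that contains $a_j(\Lambda)$ for every line $\Lambda$ that is not a $j$-line. The step $\ell$ is prime to $n_j$. Hence, by Vandermonde's determinant, the functions $u\mapsto b^u$, $b\in S_j$, form a basis of $K^{A(y)}$ for each $y$. Let $\{\lambda_{j,y,b}\}_{b\in S_j}$ be the dual basis.

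Fix $o=(o_1,o_2,o_3)\in S_1\times S_2\times S_3$ and $O\subseteq S_4$. For $j\le3$, call a $j$-line *selected* if $a_i(\Lambda)=o_i$ for both $i\in\{1,2,3\}\setminus\{j\}$, and $a_4(\Lambda)\in O$. Define
$$z_j(y,\tau)=\sum_{\text{selected }j\text{-lines }\Lambda}a_0(\Lambda)^\tau\;\lambda_{j,y,o_j}\big(\varphi_\Lambda|_{A(y)}\big).$$
Every $\varphi_\Lambda$ vanishes on $A(0)$, so $z_j(0,\tau)=0$.

Apply the functional
$$\lambda_{1,y,o_1}\otimes\lambda_{2,y',o_2}\otimes\lambda_{3,y'',o_3}\otimes\sum_{b\in O}\lambda_{4,0,b}$$
to the restriction of $f_x$ to $[\tau;y,y',y'']$. By Equation 4, unselected lines and $4$-lines contribute nothing. The result is $z_1(y,\tau)+z_2(y',\tau)+z_3(y'',\tau)$. Thus (C1)–(C3) give, for every $o$ and $O$,
$$z_2(y,\tau)=-z_1(y,\tau),\qquad z_3(y,\tau)=-z_1(\sigma^\tau y,\tau)\qquad(y\in Y),\tag{6}$$
$$z_1(y,0)=z_1(y',0)+z_1(y'',0)\qquad\big((y,y',y'')\in\mathcal S\big).\tag{7}$$

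Next, let $g_o(a)=\varphi_\Lambda(0)$ if there is a $4$-line $\Lambda$ with fixed coordinates $(a,o_1,o_2,o_3)$, and let $g_o(a)=0$ otherwise. In the first case $g_o(a)$ is $n_4$ times a nonzero constant, so it is nonzero. Applying $\lambda_{1,y_\tau,o_1}\otimes\lambda_{2,0,o_2}\otimes\lambda_{3,0,o_3}$ on the box (C4) gives
$$z_1(y_\tau,\tau)+f_{g_o}(\tau)=0\qquad\text{when }O=S_4.\tag{8}$$

*Step 1: There is a $j$-line for some $j\le3$.* Otherwise $z_1$ always vanishes, and Equation 8 gives $g_o=0$ for every $o$. Then there are no $4$-lines either, and $x=0$.

*Step 2: For any $j$-line $\Lambda^*$ with $j\le3$, there is an $o$ for which $z_j\not\equiv0$ when $O=\{a_4(\Lambda^*)\}$.* Set $o_i=a_i(\Lambda^*)$ for $i\in\{1,2,3\}\setminus\{j\}$. This determines the selected $j$-lines. They include $\Lambda^*$, and their coordinates $a_0(\Lambda)$ are distinct.

By Lemma 2, $\varphi_{\Lambda^*}$ is nonzero somewhere on some $A(y)$ with $y\in Y$. Distinct characters of $\mathbb Z_{n_0}$ are linearly independent. So for some $\tau$ the function
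$$\sum_{\text{selected }j\text{-lines }\Lambda}a_0(\Lambda)^\tau\,\varphi_\Lambda|_{A(y)}$$
is nonzero. Some member $\lambda_{j,y,o_j}$ of the dual basis does not annihilate it, and this choice of $o_j$ gives $z_j(y,\tau)\ne0$.

*Step 3: Counting lines.* Steps 1 and 2, with Equation 6, give a choice of $o$ and $O$ for which none of $z_1,z_2,z_3$ vanishes identically. So there are lines in all three directions. If some direction $j\le3$ contained two lines, then Lemma 2 and Equation 5 would give
$$\operatorname{wt}(x)\ge W+w_j-P^{0.6}.$$
We have $w_1\ge W/3$, and for $F=\mathbb C$ we also have $w_3\ge W/5$. Since $\operatorname{wt}(x)\le7W/6$, there is exactly one $1$-line. For $F=\mathbb C$ there is also exactly one $3$-line.

*Step 4: Recovering a solution.* Let $\beta$ be the coordinate $a_0$ of the unique $1$-line. Choose $o$ by applying Step 2 to that line, and then enlarge $O$ to $S_4$. This does not change $z_1$. Hence
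$$z_1(y,\tau)=\beta^\tau\xi(y)$$
for a nonzero map $\xi:Y\to K$. By Equation 7, $\xi$ satisfies all the additions in $\mathcal S$.

If $F=\mathbb F_q$, then $\sigma=\mathrm{id}$, so $\xi$ is a $1$-solution. If $F=\mathbb C$, let $\beta'$ be the coordinate $a_0$ of the unique $3$-line. Then $z_3(y,1)=\beta'z_3(y,0)$, which by Equation 6 reads
$$\beta\,\xi(\sigma y)=\beta'\,\xi(y).$$
So $\xi$ is a $(\beta'/\beta)$-solution.

Put $g(a)=-g_o(\beta a)$. Equation 8 says that $f_g(\tau)=\xi(y_\tau)$ for all $\tau$. By Lemma 1(ii), $\operatorname{wt}(g_o)\ge\nu d$. There are thus at least $\nu d$ lines in direction $4$, each carrying a word of weight $n_4$. Equation 5 now gives
$$\operatorname{wt}(x)\ge W-3P^{0.55}+\rho d-P^{0.5}\ge W+\rho d-P^{0.6}.\qquad\square$$

## V. The Fourier Case

Let $F=\mathbb C$. The set $B$ contains almost all of $\mathbb Z_N$, but few of its points are needed for sparse spectra.

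For $1\le j\le4$, the complement of $U_j$ is represented by an interval $J_j$ of integers. So we may identify $B$ with the integer box
$$\{0,\dots,n_0-1\}\times J_1\times\dots\times J_4.$$
For $t\in B$, let $e_0(t)=t_0$, and for $j\ge1$ let $e_j(t)$ be the distance from $t_j$ to the nearer endpoint of $J_j$. Put
$$B_R=\Big\{t\in B\ :\ \prod_{j=0}^4(e_j(t)+1)\le R\Big\}.$$
The next lemma is an instance of the triangular matrix argument behind the distance bounds of [21], [22].

**Lemma 4.** *For $R\ge1$ we have $|B_R|\le16R(1+\ln R)^4$. If $\operatorname{wt}(x)\le R$ and $f_x$ vanishes on $B_R$, then $f_x$ vanishes on $B$.*

*Proof:*

There are at most $R(1+\ln R)^4$ five-tuples of positive integers with product at most $R$. Each comes from at most $16$ points of $B$. This proves the size bound.

Suppose that $f_x$ does not vanish on $B$, and let $t$ be the lexicographically first point of $B$ with $f_x(t)\ne0$. Consider the matrix
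$$\big(f_x(t+r-r')\big)_{r,r'},\qquad r,r'\in\prod_{j=0}^4\{0,\dots,e_j(t)\}.$$
Its entries are $\sum_ax(a)a^t\cdot a^r\cdot a^{-r'}$, so its rank is at most $\operatorname{wt}(x)$.

If $r$ precedes $r'$ lexicographically, then $r_0\le r_0'$. The point $t+r-r'$ then lies in $B$ and precedes $t$, so the entry is zero. The matrix is therefore triangular with nonzero diagonal. It follows that $\prod_j(e_j(t)+1)\le R$. But then $t\in B_R$, a contradiction. □

**Theorem 3.** *Given $N$, $k$, and $T\subseteq\mathbb Z_N$ as a string of $N$ bits, each of the following problems is coNP-complete, even when $N$ is a product of five distinct primes and $k\le N^{1/3}$.*

*(a) Decide whether the samples in $T$ determine all $k$-sparse vectors. Here one may also require $|T|\le k\ln^4N$.*

*(b) Decide whether $\delta_{2k}(T)<1$, where $T$ is required to satisfy $|T|>N/2$.*

*Proof:*

In (b), Parseval's identity gives
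$$\frac1{|T|}\sum_{t\in T}|f_x(t)|^2\le\frac N{|T|}\|x\|_2^2,\qquad\frac N{|T|}<2.$$
Thus both problems ask whether $d_{\mathbb C}(N,T)>2k$.

A negative answer is witnessed by a set of at most $2k$ dependent columns. Dependence can be checked over $\mathbb Q(e^{2\pi i/N})$. In the power basis of this field, the check is a rational linear system of polynomial size. Both problems therefore lie in coNP.

For hardness, take $(H,s)$ from Theorem 1(a) and run the construction with $\kappa=s+1$. Set
$$k=\Big\lceil\tfrac12\big(W+\rho s+P^{0.6}\big)\Big\rceil.$$
If $d\le s$, Theorem 2 gives $d_{\mathbb C}(N,T)\le2k$. If $d>s$, it gives
$$d_{\mathbb C}(N,T)\ge W+\rho(s+1)-P^{0.6}>2k,$$
because $\rho\ge P^{0.99}$.

We have $P\le k$, $2k\le7P$, and $N\ge P^{3.99}$, so $k\le N^{1/3}$. The complement of $T$ has density at most $\sum_j|U_j|/n_j<1/2$. This proves (b).

For (a), replace $T$ by $T'=B_{2k}\cup\Gamma$. By Lemma 4, $d_{\mathbb C}(N,T')>2k$ exactly when $d_{\mathbb C}(N,T)>2k$. Since $1+\ln(2k)\le\frac13\ln N$, Lemma 4 and Equation 3 give
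$$|T'|\le\tfrac{32}{81}\,k\ln^4N+P^{0.13}\le k\ln^4N.\qquad\square$$

In the setting of [1], one looks for an RIP matrix whose measurements can be computed from a small set of samples. A matrix with the RIP of order $2k$ and some constant below one can be formed from linear combinations of the DFT rows in $T$ exactly when $d_{\mathbb C}(N,T)>2k$. Part (a) therefore shows that deciding whether such a matrix exists is coNP-complete as well.

### A. Cyclic Codes and Approximation

Theorem 2 preserves a constant gap in the minimum distance. We amplify that gap with the cyclic product codes of Burton and Weldon [23].

**Theorem 4.** *Fix a constant $\gamma\ge1$.*

*(a) Over every fixed finite field, it is NP-hard to approximate the minimum distance of a cyclic code within a factor $\gamma$. The code is given by its generator polynomial and its length in unary, and the length may be required to be prime to the characteristic.*

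*(b) It is NP-hard under randomized reductions to approximate $d_{\mathbb C}(N,T)$ within a factor $\gamma$.*

*Proof:*

Extending the field changes neither the generator polynomial nor the minimum distance, so in (a) it suffices to treat prime fields.

Take $(H,s)$ from Theorem 1(b) or 1(c), and run the construction with $\kappa=2s$. Put $D=W+\rho s+P^{0.6}$. If $d\le s$, Theorem 2 gives $d_F(N,T)\le D$. If $d\ge2s$, then since $\rho s\ge W/24$ it gives
$$d_F(N,T)\ge W+2\rho s-P^{0.6}\ge1.03\,D.$$

Choose a constant $h$ with $1.03^h>\gamma$. Run the construction $h$ times, obtaining $(N_i,T_i,D_i)$ for $1\le i\le h$, with the lengths $N_i$ pairwise coprime. This can be arranged as follows.

- Over $\mathbb C$, take each new $n_0$ larger than all primes used earlier.
- Over $\mathbb F_q$, take the new exponents $m_0,\dots,m_3$ larger than all earlier exponents. Skip any prime $m$ for which $(q^m-1)/(q-1)$ is divisible by an earlier $n_4$. These numbers are pairwise coprime for distinct primes $m$, so each earlier run excludes at most one exponent.
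- In both cases, choose the new $n_4$ so that it divides no earlier length.

The new $n_0$ can be taken polynomial in the earlier lengths. As $h$ is constant, all lengths remain polynomial in the size of $H$.

Now let $N^*=\prod_iN_i$ and
$$T^*=\{t\in\mathbb Z_{N^*}\ :\ t\bmod N_i\in T_i\text{ for some }i\}.$$
A function on $\prod_i\mu_{N_i}$ has its transform vanishing on $T^*$ exactly when, for each $i$, all its restrictions along the $i^{\rm th}$ factor lie in the $i^{\rm th}$ code. The code defined by $T^*$ is therefore the tensor product of the $h$ codes, and
$$d_F(N^*,T^*)=\prod_id_F(N_i,T_i).$$
This is at most $\prod_iD_i$ when $d\le s$, and it exceeds $\gamma\prod_iD_i$ when $d\ge2s$. □

## VI. Conclusion

The words of a cyclic code of length $N$ are the multiples of its generator polynomial that have degree less than $N$. Theorem 4 therefore has the following consequence.

**Corollary 1.** *Fix a finite field. Given a polynomial $G$, an integer $N$ in unary, and an integer $s$, it is NP-complete to decide whether $G$ has a nonzero multiple of degree less than $N$ with at most $s$ terms. This holds even when $G$ divides $X^N-1$.*

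Unless P = NP, no polynomial-time test recognizes exactly those Fourier sampling sets that work for all sparse signals. Unless NP = coNP, such sets do not even all have short certificates of correctness. In the same way, unless P = NP, every polynomial-time computable lower bound on the distance of cyclic codes over a fixed finite field must fall short by arbitrarily large factors on some codes.

Three questions are not answered here. First, our reduction does not produce uniformly random sampling sets, so it leaves open the average-case form of the assertion in [1]. Second, it separates $\delta_{2k}=1$ from $\delta_{2k}<1$, and does not show that $\delta_{2k}$ is hard to estimate to a fixed additive accuracy. Third, it relies on several large coprime factors of $N$. It does not cover DFTs of length $2^m$ or primitive binary cyclic codes of length $2^m-1$.
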